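# Oracle Lower Bounds for All Ranking Semantics of Inheritance with Overriding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a better choice of probability ranking could make inheritance with overriding cheaper to compute. Assume that NP ⊄ coNP/poly, and take any rule, computable or not, that assigns an admissible ranking to each consistent propositional probabilistic logic program. We prove that deciding its consequences in polynomial time, from evidence of the form "α is certain or α′ is certain", takes more than $\log_2 m-4$ calls to an NP oracle on programs with $m$ defaults. Thus no such rule saves more than five calls over $z$-entailment. For classical conditional knowledge bases, under the same assumption, System Z is exactly optimal among all ranking semantics. The disjunction in the probabilistic result is essential: we construct a ranking semantics that satisfies all nine postulates known for $z$- and $lex$-entailment and whose consequence problem for non-disjunctive evidence is in coNP.

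## 1 INTRODUCTION

Many notions of entailment for conditional knowledge select one ranking among all those that agree with the knowledge base. Pearl's System Z [18] and Lehmann's lexicographic entailment [11] are the best-known examples. Lukasiewicz [13, 14] carried both over to rankings of probability distributions, and so obtained probabilistic logic programming under inheritance with overriding. He showed that the resulting $z$- and $lex$-entailment satisfy nine postulates, among them Rational Monotonicity, and that computing their tight answers is $F\Delta_2^P$-complete in the propositional case. As logical entailment has the same complexity, he concluded that overriding comes at no extra cost [14].

Decision problems give a finer picture. Preferential entailment, which does not select a ranking, is coNP-complete [12]. Classical $z$- and $lex$-entailment are complete for $\mathrm{P}^{\mathrm{NP}}_{\parallel}$ and $\mathrm{P}^{\mathrm{NP}}$, respectively [4]. Further probabilistic formalisms are analyzed in [2, 16, 17].

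Each of these hardness results concerns one semantics and uses its definition. None excludes that some other ranking, perhaps one not yet invented, is as cheap as preferential entailment. We know of no earlier lower bound beyond coNP-hardness that holds for all ways of selecting a ranking.

Here we prove such bounds. The cost measure is the number of NP oracle calls made by a polynomial-time algorithm. All results are propositional, and the lower bounds assume NP ⊄ coNP/poly, which holds unless the polynomial hierarchy collapses [19]. We obtain the following.

- On programs with $m$ defaults, every ranking semantics needs more than $\log_2 m-4$ adaptive calls, and more than $m/16-1$ parallel calls. The evidence used is the binary disjunction from the *Or* postulate of [14]. For $z$-entailment, $\lceil\log_2(2m+2)\rceil$ adaptive or $2m+1$ parallel calls suffice.

- Even for 1-conjunctive programs, with a disjunction of two atoms as evidence, no ranking semantics can be decided with a bounded number of calls.

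- For classical knowledge bases with $m$ conditionals and ordinary queries, every ranking semantics needs $\lceil\log_2(2m+2)\rceil$ adaptive or $2m+1$ parallel calls. Hence not a single call of System Z can be saved, for any $m$.

- Without disjunctive evidence, the probabilistic lower bound fails. One ranking semantics satisfies all nine postulates and needs one call. Another needs two calls and also inherits every default whenever there is no conflict.

## 2 PRELIMINARIES

### 2.1 PROGRAMS

We use the ground case of the framework of [14]. A *world* is a truth assignment to a finite set $\Phi$ of atoms. An *interpretation* $Pr$ is a probability distribution on worlds. It satisfies the *conditional constraint* $(\psi|\phi)[l,u]$ iff $Pr(\phi)=0$ or $Pr(\psi|\phi)\in[l,u]$. Here $l\le u$ are rationals in $[0,1]$, and $\phi$ is the *antecedent*. Satisfiability of Boolean combinations of conditional constraints is in NP [5].

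A *program* $P$ is a finite set of conditional constraints, given together with $\Phi$. Its members with interval $[0,0]$ or $[1,1]$ are *strict* and form the set $S$. The others are *defaults* and form the set $D$. We call $P$ *1-conjunctive* iff in each member, $\psi$ is an atom and $\phi$ is $\top$ or a conjunction of atoms.

A set $H\subseteq D$ *tolerates* a default $C\in H$ iff some model of $S\cup H$ gives probability 1 to the antecedent of $C$. The program is *consistent* iff $S$ is satisfiable and $D$ can be listed as $C_1,\dots,C_m$ so that $\{C_i,\dots,C_m\}$ tolerates $C_i$ for each $i$.

### 2.2 RANKING SEMANTICS

*Evidence of width $d$* is an expression $E=\alpha_1\veebar\dots\veebar\alpha_d$ with classical formulas $\alpha_i$. Its models are the interpretations with $Pr(\alpha_i)=1$ for some $i$. The queries of [14] have width 1, and its *Or* postulate uses width 2.

A *probability ranking* $\kappa$ maps interpretations to $\mathbb N\cup\{\infty\}$ and takes the value 0. Let $\kappa(E)$ be the least rank of a model of $E$, or $\infty$ if there is no model. Let $\mathrm{Min}(E)$ be the set of models of $E$ whose rank is finite and equal to $\kappa(E)$. If $\alpha$ implies $\alpha'$, then $\kappa(\alpha')\le\kappa(\alpha)$.

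Following [13], $\kappa$ is *admissible* with $P$ iff

- only models of $S$ have finite rank, and
- for every default $C$ with antecedent $\phi$, the set $\mathrm{Min}(\phi)$ is nonempty and all its members satisfy $C$.

A *ranking semantics* is any map that assigns an admissible ranking to each consistent program. Under it, $P$ *entails* $(\beta|E)[l,u]$ iff $Pr(\beta)\in[l,u]$ for all $Pr\in\mathrm{Min}(E)$. The map need not be computable, and it may depend on the syntax of $P$. We study the following problem.

CONSEQUENCE: Given a consistent program $P$ and a query $(\beta|E)[l,u]$, decide whether $P$ entails the query.

Both $z$- and $lex$-entailment are ranking semantics. To define the former, let $R_0=D$, and let $R_{j+1}$ consist of the members of $R_j$ that $R_j$ does not tolerate. If $P$ is consistent and $|D|\le m$, then $R_m=\emptyset$. For a model $Pr$ of $S$, the rank $\kappa^z(Pr)$ is the least $j$ with $Pr\models R_j$.

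### 2.3 ORACLE ALGORITHMS

An *oracle algorithm* is a deterministic polynomial-time algorithm with an oracle for satisfiability. Its calls are *parallel* if all are fixed before any is answered, and *adaptive* otherwise. It has to be correct only on consistent programs. We may assume that it respects its bounds on time and calls for all inputs and all oracle answers. Our lower bounds also hold for algorithms with polynomial advice.

We write $N$ for the input length. If $a=O(\log N)$, then $a$ adaptive calls can be replaced by $2^a-1$ parallel calls, one for each node of the decision tree.

## 3 MOTIVATION AND KEY IDEAS

An ordinary reduction must know the answers to the queries it produces. If the ranking is unknown, the evident candidates are queries on which all admissible rankings agree. In the classical case, such agreement is preferential entailment, which is only coNP-complete. We therefore work with queries on which the semantics has a choice.

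Suppose that a program forces $\kappa(\alpha)<\kappa(\beta')$ and $\kappa(\alpha')<\kappa(\beta)$. Since ranks are linearly ordered, at least one of
$$\kappa(\alpha)<\kappa(\beta),\qquad \kappa(\alpha')<\kappa(\beta')$$
holds. This is the Ferrers condition known from interval orders. With four pairs, any two of which are related in this way, at most one comparison fails. The semantics decides which one, but it decides from the program alone, before the query is known. So a random query has a predictable answer with probability at least $3/4$.

We repeat this for $t$ rounds, reversing the predicted answer each time. We pass from one round to the next by replacing satisfiable subformulas of the program by unsatisfiable ones. Finally, we show that for suitably drawn subformulas, the acceptance probability of an algorithm with $k$ parallel calls moves by a total of at most about $k$ along such a sequence.

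Disjunctive evidence is what allows a query to compare two ranks. Classical disjunction does not do this, because the minimal models of $\alpha\vee\beta$ may all be proper mixtures of $\alpha$ and $\beta$. The next section exploits this fact.

## 4 TWO INEXPENSIVE RANKING SEMANTICS

### 4.1 SEMANTIC PROPERTIES

The nine postulates of [14], most of which adapt those of [10], say the following for classical formulas $\varepsilon,\varepsilon'$.

- *RW:* a logical consequence of a conclusion from $\varepsilon$ is a conclusion from $\varepsilon$.
- *Ref:* $(\varepsilon|\varepsilon)[1,1]$ is entailed.
- *LLE:* equivalent formulas have the same conclusions.
- *Cut* and *CM:* if $(\varepsilon'|\varepsilon)[1,1]$ is entailed, then $\varepsilon$ and $\varepsilon\wedge\varepsilon'$ have the same conclusions.
- *Or:* a common conclusion from $\varepsilon$ and $\varepsilon'$ follows from $\varepsilon\veebar\varepsilon'$.
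- *RM:* conclusions from $\varepsilon$ persist under $\varepsilon\wedge\varepsilon'$, unless $\varepsilon$ entails $Pr(\varepsilon')\neq1$.
- *Irr:* a conclusion $(\psi|\varepsilon)[l,u]$ persists under $\varepsilon\wedge\varepsilon'$ if $\varepsilon'$ shares no atom with $P$, $\psi$, and $\varepsilon$.
- *DI:* $P$ entails its own members.

**Lemma 4.1** *Every ranking semantics satisfies all these postulates except possibly Irr.*

**Proof.** *RW*, *Ref*, and *LLE* are immediate, and *DI* follows from admissibility. *Or* holds as $\mathrm{Min}(\varepsilon\veebar\varepsilon')\subseteq\mathrm{Min}(\varepsilon)\cup\mathrm{Min}(\varepsilon')$. If some members of $\mathrm{Min}(\varepsilon)$ have $Pr(\varepsilon')=1$, then $\mathrm{Min}(\varepsilon\wedge\varepsilon')$ consists of exactly these. If $\mathrm{Min}(\varepsilon)$ is empty, so is $\mathrm{Min}(\varepsilon\wedge\varepsilon')$. This gives *RM*, *Cut*, and *CM*. □

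### 4.2 THE CONSTRUCTION

We show that a variant of entailment under coherence [2] is induced by a single probability ranking. The sequences below are a form of the zero-layers of [3]. The closure operator is modeled on Koshevoy's correspondence between choice functions and convex geometries [9].

Fix a consistent program $P$ with $m$ defaults. Let $W$ be the set of worlds allowed by $S$, and identify each formula with the set of its worlds in $W$.

A *cascade* is a finite sequence $\mu=(\mu_1,\dots,\mu_r)$ of models of $S$. For $A\subseteq W$, the *level* $\mathrm{lev}_\mu(A)$ is the least $i$ with $\mu_i(A)>0$, or $\infty$ if there is none. If the level is a finite $i$, put $\mu[A]=\mu_i(\,\cdot\,|A)$. We call $\mu$ *good* iff

1. for each default whose antecedent $\phi$ has finite level, $\mu[\phi]$ satisfies that default, and
2. all worlds of finite level agree on the atoms that do not occur in $P$.

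Every $I\in W$ has finite level in some good cascade. Indeed, take the models $Pr_1,\dots,Pr_m$ that witness consistency, append the point mass at $I$, and overwrite the atoms outside $P$ by their values in $I$. The antecedent of $C_j$ has some level $i\le j$, and $Pr_i\models C_j$.

Let $M(A)$ be the convex hull of all $\mu[A]$ such that $\mu$ is good and $\mathrm{lev}_\mu(A)<\infty$. It is nonempty if $A\ne\emptyset$. Let $\mathrm{dom}(A)$ be the set of $I\in W$ such that $\mathrm{lev}_\mu(A)<\mathrm{lev}_\mu(I)$ for every good $\mu$ with $\mathrm{lev}_\mu(I)<\infty$. Put
$$\mathrm{cl}(A)=A\cup\mathrm{dom}(A),\qquad \mathrm{core}(A)=A\setminus\mathrm{dom}(A).$$
Then $\mathrm{core}(A)$ is the union of the supports of the members of $M(A)$.

**Lemma 4.2** *If $B\subseteq A\subseteq W$, then $\mathrm{cl}(B)\subseteq\mathrm{cl}(A)$. Equality holds iff $\mathrm{core}(A)\subseteq B$, and in that case $M(B)=M(A)$.*

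**Proof.** Since $\mathrm{lev}_\mu(A)\le\mathrm{lev}_\mu(B)$, we have $\mathrm{dom}(B)\subseteq\mathrm{dom}(A)$. This gives the inclusion. It also shows that any world in $\mathrm{core}(A)\setminus B$ lies in $\mathrm{cl}(A)\setminus\mathrm{cl}(B)$.

Now let $\mathrm{core}(A)\subseteq B$. In every good cascade, $A$ and $B$ have the same level, and $\mu[A]=\mu[B]$ if this level is finite. So $M(A)=M(B)$ and $\mathrm{dom}(A)=\mathrm{dom}(B)$. Hence $\mathrm{cl}(A)=\mathrm{core}(A)\cup\mathrm{dom}(A)\subseteq\mathrm{cl}(B)$. □

For a model $Pr$ of $S$ with support $B$, define
$$\kappa^{coh}(Pr)=\begin{cases}|W|-|\mathrm{cl}(B)|&\text{if }Pr\in M(B)\\ |W|&\text{otherwise,}\end{cases}
\qquad
\kappa^{inh}(Pr)=\begin{cases}0&\text{if }Pr\models P\\ 1+\kappa^{coh}(Pr)&\text{otherwise.}\end{cases}$$
All other interpretations get rank $\infty$. These two rankings give the postulates at constant cost.

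**Theorem 4.3** *Both $\kappa^{coh}$ and $\kappa^{inh}$ define ranking semantics that satisfy all nine postulates. For evidence $\alpha$ of width 1:*

*(a) CONSEQUENCE under $\kappa^{coh}$ is in coNP.*

*(b) CONSEQUENCE under $\kappa^{inh}$ is decidable with two adaptive calls. Its answers are those of $z$- and $lex$-entailment whenever $P$ has a model with $Pr(\alpha)=1$.*

**Proof.** Consider $\kappa^{coh}$ and a nonempty $A\subseteq W$. By Lemma 4.2, an interpretation with support inside $A$ has rank at least $|W|-|\mathrm{cl}(A)|$. Equality holds iff it belongs to $M(A)$ and has support $\mathrm{core}(A)$. By convexity, such interpretations exist and are dense in $M(A)$. Taking $A=W$ shows that rank 0 occurs. Since $[l,u]$ is closed and convex,

$$P\text{ entails }(\beta|\alpha)[l,u]\iff \mu[\alpha](\beta)\in[l,u]\text{ for all good }\mu\text{ with }\mathrm{lev}_\mu(\alpha)<\infty. \tag{1}$$

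Admissibility now follows from condition 1. For *Irr*, let $\varepsilon'$ contain no atom of $P$, and let $\varepsilon\wedge\varepsilon'$ have finite level in a good $\mu$. By condition 2, $\varepsilon'$ holds in all worlds of finite level. So $\mu[\varepsilon\wedge\varepsilon']=\mu[\varepsilon]$, and (1) applies.

For (a), take a good cascade that violates the right side of (1). Delete every term that is not at the level of $\alpha$ or of the antecedent of a default. What remains is a counterexample with at most $m+1$ terms. To find one in NP, guess these levels and the values of the atoms outside $P$. The requirements on the $i$-th term are then independent of the other terms:

- it satisfies $S$ and makes the guessed atom values certain;
- it gives probability 0 to the formulas of guessed level above $i$, and positive probability to those of guessed level $i$;
- it satisfies the defaults whose antecedents have level $i$, and it violates $(\beta|\alpha)[l,u]$ if $\alpha$ has level $i$.

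This is a Boolean combination of conditional constraints, so its satisfiability is in NP.

Now consider $\kappa^{inh}$. Rank 0 occurs because a consistent program has a model. If $P$ has models with $Pr(\alpha)=1$, then these form $\mathrm{Min}(\alpha)$, as they do under $z$ and $lex$. Otherwise $\mathrm{Min}(\alpha)$ is the same as under $\kappa^{coh}$. This gives admissibility. It also gives (b), with one call to determine the case and one to answer the query.

*Irr* is trivial for unsatisfiable $\varepsilon'$. For satisfiable $\varepsilon'$, overwriting its atoms shows that $\varepsilon$ and $\varepsilon\wedge\varepsilon'$ fall under the same case. In the first case $\mathrm{Min}(\varepsilon\wedge\varepsilon')\subseteq\mathrm{Min}(\varepsilon)$, and in the second we use *Irr* for $\kappa^{coh}$. Lemma 4.1 supplies the other postulates. □

Entailment under coherence is known to violate a different form of Rational Monotonicity [15], whose premise only asks that $\varepsilon'$ can have positive probability. The form used in [14] is easy for $\kappa^{coh}$ to meet, because all members of $\mathrm{Min}(\varepsilon)$ have the same support.

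## 5 AN ALGORITHM FOR SYSTEM Z

It is known that logarithmically many calls suffice for System Z [4]. We need an exact count, valid for evidence of any width.

**Theorem 5.1** *On programs with at most $m$ defaults, CONSEQUENCE under $z$-entailment is decidable with $2m+1$ parallel calls, and with $\lceil\log_2(2m+2)\rceil$ adaptive calls.*

**Proof.** Consider sequences $D=H_0\supseteq\dots\supseteq H_j$ in which $H_i$ tolerates each member of $H_i\setminus H_{i+1}$. One such sequence is $R_0,\dots,R_j$. Every such sequence has $H_i\supseteq R_i$, by induction: a member of $R_{i+1}$ is not tolerated by $R_i$, and hence not by $H_i$. Thus $\kappa^z(Pr)\le j$ iff $Pr\models S\cup H_j$ for some such sequence. It follows that these statements are in NP:

- $Y_j$: some model of $E$ has rank at most $j$.
- $X_j$: $Y_{j-1}$ holds, or some model of $E$ with $Pr(\beta)\notin[l,u]$ has rank at most $j$.

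Here $Y_{-1}$ is false. In the list $X_0,Y_0,X_1,\dots,Y_{m-1},X_m$, each statement implies the next. All finite ranks are at most $m$. So entailment fails iff some statement is true and the first true one is an $X_j$. We can ask all $2m+1$ statements at once, or use binary search over the $2m+2$ possible outcomes. □

## 6 COMPUTATIONAL COMPLEXITY

### 6.1 THE VARIATION OF AN ORACLE ALGORITHM

An *$n$-instance* is a CNF formula over $v_1,\dots,v_n$ with an $n$-bit encoding, where padding is allowed.

The two lemmas below give a distributional version of Kadin's theorem on the Boolean hierarchy [8]. The first uses the minimax argument of Nisan's proof of the hard-core lemma [7], and the second uses the mind-change technique [1]. An earlier result that excludes every way of resolving a free choice is the theorem of [6] on selecting a unique satisfying assignment.

**Lemma 6.1** *Assume NP ⊄ coNP/poly, and let $p$ be a positive polynomial. For infinitely many $n$, there are distributions $U$ on unsatisfiable and $V$ on satisfiable $n$-instances such that every nondeterministic circuit $G$ of size at most $p(n)$ has*
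$$\mathrm{Prob}[G(U)=1]\le\mathrm{Prob}[G(V)=1]+1/p(n).$$

**Proof.** Suppose this fails for all large $n$. Consider the zero-sum game in which one player picks an unsatisfiable $F$ and a satisfiable $F'$, and the other picks $G$ and receives $G(F)-G(F')$. By the minimax theorem, some distribution on circuits has $\mathbb E\,G(F)-\mathbb E\,G(F')>1/p(n)$ for all such $F,F'$. So some threshold $\theta$ separates the two kinds of expectations, with margin $1/(2p(n))$ on each side.

Sample $\lceil 2(n+1)p(n)^2\rceil$ circuits. By Hoeffding's inequality and a union bound over at most $2^n$ instances, some sample has the following property: an instance is unsatisfiable iff at least a $\theta$ fraction of the sample accepts it. A nondeterministic circuit of polynomial size can verify this condition. Hence coNP ⊆ NP/poly, contrary to the assumption. □

A *template* has a set of *slots*, and it maps each filling of the slots with $n$-instances to an input. Fix $U$, $V$, an algorithm, and a template. For a set $Z$ of slots, let $\mathrm{acc}(Z)$ be the acceptance probability when the slots in $Z$ are filled from $U$ and the others from $V$, all independently. The *variation* along a chain $Z_1\subseteq\dots\subseteq Z_t$ is
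$$\sum_{s<t}|\mathrm{acc}(Z_s)-\mathrm{acc}(Z_{s+1})|.$$

**Lemma 6.2** *Assume NP ⊄ coNP/poly. Fix an oracle algorithm with parallel calls, a polynomial $r$, and $\eta>0$. For infinitely many $n$, there are distributions $U$ on unsatisfiable and $V$ on satisfiable $n$-instances with the following property. Suppose a template has at most $r(n)$ slots and circuit size at most $r(n)$, and the algorithm makes at most $k$ calls on its outputs. Then the variation along every chain is at most $k+\eta$.*

**Proof.** We may assume that $k$ is at most the running time, so it is bounded by a fixed polynomial in $n$.

For an input $w$, let $o(w,Y)\in\{0,1\}$ be the output when exactly the calls in $Y$ are answered Yes. Let $Y^*$ be the set of calls whose true answer is Yes. Put $b(w)=o(w,\emptyset)$. Let $c(w)\le k$ be the largest $j$ for which there are sets
$$\emptyset=Y_0\subset\dots\subset Y_j\subseteq Y^*$$
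along which $o(w,\cdot)$ changes at every step. A longest such sequence ends with the value $o(w,Y^*)$, since otherwise $Y^*$ could be appended.

Let $g_{i,j}(w)$ be the indicator of "$b(w)=i$ and $c(w)\ge j$". The true output is then
$$b+\sum_{j=1}^k(-1)^{j+1}(g_{0,j}-g_{1,j}),\qquad\text{and}\qquad\sum_{j=1}^k(g_{0,j}+g_{1,j})=c\le k. \tag{2}$$

The predicates $b$, $1-b$, and $g_{i,j}$ have short certificates. For $g_{i,j}$, guess $Y_1,\dots,Y_j$ and satisfying assignments for the calls in $Y_j$. Composed with the template, they therefore have nondeterministic circuits of a polynomial size that depends only on the algorithm and on $r$. Apply Lemma 6.1 with a polynomial $p$ that exceeds this size and makes $(4k+1)\delta\le\eta$, where $\delta=r(n)/p(n)$.

Refine the chain so that one slot is added at a time. This does not decrease the variation. By fixing the other slots and averaging, we see that one step raises the expectation of each predicate by at most $1/p(n)$.

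So the expectation of $b$ has variation at most $\delta$. The expectation of $g_{i,j}$ rises by at most $\delta$ in total and stays nonnegative, so its variation is at most its initial value plus $2\delta$. By (2), the initial values sum to at most $k$, and the variation of the output is at most $k+(4k+1)\delta$. □

### 6.2 FORCING VARIATION

Let $Q=\{0,1,2,3\}$. For $x\in Q^t$, write $x_{<s}=(x_1,\dots,x_{s-1})$. A *$t$-round scheme* has a set of slots and specifies:

- for each filling of the slots, a program $P$;
- for each filling and each $x\in Q^t$, formulas $\varepsilon_x^0,\varepsilon_x^1$ that hold together in no world allowed by $S$;
- for each $x\in Q^t$, a chain $Z_1(x)\subseteq\dots\subseteq Z_t(x)$ of sets of slots, where $Z_s(x)$ depends only on $x_{<s}$.

Superscripts are read modulo 2. Note that $P$ does not depend on $x$. Whenever the slots with unsatisfiable instances are exactly those in $Z_s(x)$, we require:

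**(A)** $P$ is consistent.

**(B)** If $\kappa$ is admissible with $P$, and $x'$ first differs from $x$ at position $s$, then $\kappa(\varepsilon_x^{s})<\kappa(\varepsilon_{x'}^{s+1})$.

The template $T_x$ maps a filling to $P$ and the query $(\varepsilon_x^0\mid\varepsilon_x^0\veebar\varepsilon_x^1)[1,1]$. A scheme forces variation on every ranking semantics.

**Lemma 6.3** *Take a $t$-round scheme, a ranking semantics, and an algorithm that is correct on the consistent outputs of the templates $T_x$. For all distributions $U$ on unsatisfiable and $V$ on satisfiable instances, there is an $x$ such that $T_x$ has variation at least $(t-1)/2$ along $Z_1(x),\dots,Z_t(x)$.*

**Proof.** Fix $s$, a prefix $x_{<s}$, and a filling whose unsatisfiable slots are $Z_s(x)$. By (A), the semantics selects a ranking $\kappa$. Call an extension $x$ of the prefix *bad* if $\kappa(\varepsilon_x^{s+1})\le\kappa(\varepsilon_x^s)$. If $x$ and $x'$ were bad with $x_s\ne x'_s$, then two uses of (B) would give
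$$\kappa(\varepsilon_x^s)<\kappa(\varepsilon_{x'}^{s+1})\le\kappa(\varepsilon_{x'}^s)<\kappa(\varepsilon_x^{s+1})\le\kappa(\varepsilon_x^s).$$
So all bad extensions have the same $s$-th digit.

If $x$ is not bad, then $\mathrm{Min}(\varepsilon_x^0\veebar\varepsilon_x^1)=\mathrm{Min}(\varepsilon_x^s)\neq\emptyset$. On this set, $Pr(\varepsilon_x^0)$ is 1 for even $s$ and 0 for odd $s$.

Now draw $x$ uniformly, and then draw the filling according to $Z_s(x)$. Given $x_{<s}$ and the filling, the digit $x_s$ is still uniform. So $x$ is bad with probability at most $1/4$. The average over $x$ of $\mathrm{acc}(Z_s(x))$, taken for $T_x$, is therefore at least $3/4$ for even $s$ and at most $1/4$ for odd $s$. Hence the average variation is at least $(t-1)/2$. □

### 6.3 GENERAL PROGRAMS

Our main result comes from a scheme with only $8t$ defaults.

**Theorem 6.4** *Assume NP ⊄ coNP/poly, and fix any ranking semantics and any $m\ge1$. Suppose an oracle algorithm solves CONSEQUENCE for evidence of width 2 on programs with at most $m$ defaults and no strict constraints.*

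*(a) If it makes at most $k$ parallel calls, then $k>m/16-1$.*

*(b) If it makes at most $a$ adaptive calls, then $a>\log_2m-4$.*

*If the number of defaults is unrestricted, then $o(\log N)$ adaptive calls do not suffice.*

**Proof.** We construct a $t$-round scheme. Its slots are the pairs $(r,c)\in\{1,\dots,t\}\times Q$, filled with instances $F_{r,c}$. Put
$$Z_s(x)=\{(r,c)\mid r<s,\ c\ne x_r\}.$$

The vocabulary has one *tag* atom for each pair, and an atom $h$. For each $r$, it also has two atoms that encode a digit $y_r\in Q$, and a separate block of $n$ atoms in which the four formulas $F_{r,c}$ are written. Let $\langle s,b\rangle$ say that the tag of $(s,b)$ is the only true tag. Define
$$\begin{aligned}
\Gamma&=\bigwedge_{r,c}\,(y_r=c\Rightarrow F_{r,c}),\\
\sigma_{s,b}&=\Gamma\wedge\langle s,b\rangle,\\
\tau_{s,b}&=\bigvee_{r<s,\;c}(\sigma_{r,c}\wedge y_r=c)\ \vee\bigvee_{r>s,\;c}(\sigma_{r,c}\wedge y_s\ne b),\\
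\varepsilon_x^i&=\bigvee_{r\equiv i\ (\mathrm{mod}\ 2)}(\sigma_{r,x_r}\wedge y_{<r}=x_{<r}).
\end{aligned}$$
The tags make $\varepsilon_x^0$ and $\varepsilon_x^1$ exclusive, and likewise $\sigma_{s,b}$ and $\tau_{s,b}$. For each pair $(s,b)$, the program has the two defaults
$$(\sigma_{s,b}\wedge h\mid\sigma_{s,b}\vee\tau_{s,b})[\tfrac12,1],\qquad(\sigma_{s,b}\wedge\neg h\mid\sigma_{s,b}\vee\tau_{s,b})[\tfrac12,1].$$

*Condition (A).* All $F_{r,x_r}$ are satisfiable, so $\Gamma$ has a satisfying assignment with $y=x$. Let $Pr_{r,c}$ extend this assignment by making $\langle r,c\rangle$ true and $h$ uniformly random. Then $Pr_{r,c}$ satisfies both defaults of $(r,c)$ and makes their antecedent certain.

Call $(r,c)$ *on* if $c=x_r$, and *off* otherwise. List the off pairs by increasing first component, followed by the on pairs by decreasing first component. Suppose that $Pr_{r,c}$ gives positive probability to the antecedent of another pair $(j,b)$, and hence to $\tau_{j,b}$. There are two cases.

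- We have $r<j$, and $(r,c)$ is on.
- We have $r>j$, and $(j,b)$ is off.

In both cases, $(j,b)$ is listed before $(r,c)$. Thus $Pr_{r,c}$ vacuously satisfies the defaults of all later pairs, and $P$ is consistent.

*Condition (B).* The set $\mathrm{Min}(\sigma_{s,b}\vee\tau_{s,b})$ is nonempty, and the two defaults force $Pr(\sigma_{s,b})=1$ on it. In particular, it contains no model of $\tau_{s,b}$. Hence
$$\kappa(\sigma_{s,b})\le\kappa(\sigma_{s,b}\vee\tau_{s,b})<\kappa(\tau_{s,b}).$$

When the slots in $Z_s(x)$ are unsatisfiable, $\Gamma$ implies $y_{<s}=x_{<s}$. So $\sigma_{s,x_s}$ implies $\varepsilon_x^s$.

Let $x'$ first differ from $x$ at position $s$, and consider a disjunct of $\varepsilon_{x'}^{s+1}$. Its index $r$ differs from $s$. If $r<s$, it implies $\sigma_{r,x_r}\wedge y_r=x_r$. If $r>s$, it implies $\sigma_{r,x'_r}\wedge y_s\ne x_s$. Thus $\varepsilon_{x'}^{s+1}$ implies $\tau_{s,x_s}$, and
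$$\kappa(\varepsilon_x^s)\le\kappa(\sigma_{s,x_s})<\kappa(\tau_{s,x_s})\le\kappa(\varepsilon_{x'}^{s+1}).$$

*The bounds.* Each $T_x$ has circuit size polynomial in $n$ and $t$. Part (a) is trivial for $m<8$, so let $t=\lfloor m/8\rfloor\ge1$. Lemmas 6.2 and 6.3 give $k+\eta\ge(t-1)/2$ for all $\eta>0$. Hence $k+1\ge(t+1)/2>m/16$. Part (b) follows with $k=2^a-1$.

For the last claim, take $t=n$. The inputs have length polynomial in $n$, so $o(\log N)$ adaptive calls would give $k=n^{o(1)}$. But the lemmas give $k+1\ge(n-1)/2$ for infinitely many $n$. □

By Theorems 5.1 and 6.4, the best number of adaptive calls lies between $\lfloor\log_2m\rfloor-3$ and $\lfloor\log_2m\rfloor+2$. The proof uses correctness only on queries whose tight answer is $[0,0]$ or $[1,1]$. So the lower bound also holds for approximating tight answers with any fixed error below $1/2$.

### 6.4 1-CONJUNCTIVE PROGRAMS

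In the 1-conjunctive case, a scheme of size exponential in $t$ still excludes every constant bound.

**Theorem 6.5** *Assume NP ⊄ coNP/poly, and fix any ranking semantics. Then CONSEQUENCE for 1-conjunctive programs and queries $(e\mid e\veebar e')[1,1]$ with atoms $e,e'$ cannot be solved with $o(\log N)$ parallel calls. In particular, no bounded number of adaptive calls suffices.*

**Proof.** The slots are the strings $\pi$ over $Q$ of length less than $t$, filled with instances $F_\pi$. Let $Z_s(x)$ be the set of prefixes of $x$ of length less than $s$. The formulas $\varepsilon_x^i$ are distinct atoms, and $P$ contains $(\varepsilon_x^0|\varepsilon_x^1)[0,0]$ for each $x$.

Obtain $F_\pi^*$ from $F_\pi$ by replacing each clause $K$ with $K\vee v_0$ and $\bar K\vee\neg v_0$. Here $v_0$ is a new variable, and $\bar K$ is $K$ with all literals complemented. Then $F_\pi^*$ is satisfiable iff $F_\pi$ is, and its satisfying assignments are closed under complementation.

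Whenever $x'$ first differs from $x$ at position $s$, introduce an *arc* from $\varepsilon_x^s$ to $\varepsilon_{x'}^{s+1}$, with *position* $s$ and *label* $\pi=x_{<s}$. The arc is *active* iff $F_\pi$ is unsatisfiable.

For each arc, say from $e$ to $e'$ with label $\pi$, take a fresh *guard* atom $g$ and a fresh atom $[\lambda]$ for each literal $\lambda$ over $v_0,\dots,v_n$. Add the following to $P$:

- $(g|e')[1,1]$ and $(e'|g)[0,\frac12]$;
- $([\lambda]\mid g)[\frac12,1]$ and $([\lambda]\mid[\bar\lambda])[0,0]$, for each literal $\lambda$;
- $(e\mid[\bar\lambda_1]\wedge\dots\wedge[\bar\lambda_j])[1,1]$, for each clause $\lambda_1\vee\dots\vee\lambda_j$ of $F_\pi^*$.

*Condition (B).* A model of $e'$ of finite rank has $Pr(g)=1$ and violates $(e'|g)[0,\frac12]$. Hence $\kappa(g)<\kappa(e')$. In a member of $\mathrm{Min}(g)$, exactly one of $[\lambda]$ and $[\bar\lambda]$ holds with probability 1, for every $\lambda$. If the arc is active, each world in the support thus falsifies a clause and satisfies $e$. So $\kappa(e)\le\kappa(g)<\kappa(e')$ for every active arc. The arc needed for (B) has label $x_{<s}\in Z_s(x)$, so it is active.

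*Condition (A).* The labels of all active arcs are prefixes of $x$. Suppose that the active arcs contain a directed cycle, and let $r$ be the least position on it. An arc of position $r$ has an endpoint $\varepsilon_{x'}^i$ with $x'_r\ne x_r$. No active arc of greater position touches this atom, so both arcs of the cycle at it have position $r$. But the outgoing arc requires $i\equiv r$, and the incoming arc requires $i\equiv r+1$. Hence there is no cycle.

List the inactive arcs first. Then list the active arcs so that those entering an atom precede those leaving it. For each arc, take the uniform distribution on two worlds, defined as follows.

- In both worlds its guard is true, and its literal atoms encode two complementary assignments.
- If the arc is inactive, these assignments satisfy $F_\pi^*$.
- If it is active and leaves $e$, then $e$ and the guards of all arcs entering $e$ are also true.
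- All other atoms are false.

This distribution satisfies $S$ and the defaults of the arc, and it makes the guards of all later arcs false. So $P$ is consistent.

Finally, take $t=\lceil\log_2n\rceil$. The templates have polynomial size, and Lemmas 6.2 and 6.3 give $k+1\ge(t-1)/2$ for infinitely many $n$. This excludes $k=o(\log N)$. □

### 6.5 CLASSICAL KNOWLEDGE BASES

For classical conditionals, ordinary queries suffice and the bound is exact.

A *world ranking* $\kappa$ maps worlds to $\mathbb N$ and takes the value 0. The rank of a formula is the least rank of its worlds, or $\infty$ if it has none. The ranking is *admissible* with a set $\Delta$ of conditionals iff $\kappa(\phi\wedge\psi)<\kappa(\phi\wedge\neg\psi)$ for all $(\psi|\phi)\in\Delta$. We call $\Delta$ *consistent* iff such a ranking exists.

A *classical ranking semantics* selects an admissible ranking for each consistent $\Delta$ and its vocabulary. It entails $(\beta|\alpha)$ iff all minimal worlds of $\alpha$ satisfy $\beta$. By the representation theorem of [12], this covers every choice of a rational consequence relation that contains $\Delta$ and derives no contradiction from a satisfiable premise.

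**Theorem 6.6** *Assume NP ⊄ coNP/poly, and let $m\ge1$. For every classical ranking semantics, an oracle algorithm that decides entailment from consistent sets of at most $m$ conditionals needs at least $2m+1$ parallel calls, and at least $\lceil\log_2(2m+2)\rceil$ adaptive calls. System Z attains both bounds.*

**Proof.** The upper bound is the proof of Theorem 5.1, with worlds in place of interpretations and conditionals read as material implications.

For the lower bound, let $q=4m+3$. The slots are the triples $(s,b,c)$ with $1\le s\le m$ and $1\le b,c\le q$, and one further slot $*$. A world encodes a level $\ell\in\{1,\dots,m+1\}$, a pair $y\in\{1,\dots,q\}^2$, and values for $v_1,\dots,v_n$. Unused binary codes are read as copies of used ones. Define the pairwise exclusive formulas
$$\sigma_{s,b,c}=(\ell=s\wedge y=(b,c)\wedge F_{s,b,c}),\qquad\sigma_*=(\ell=m+1\wedge F_*).$$
Let $\Delta$ consist of the conditionals $(\bigvee_{b,c}\sigma_{s,b,c}\mid\ell\ge s)$ for $1\le s\le m$. It is consistent whenever each $s$ has a satisfiable slot: give rank $s-1$ to the worlds of each $\sigma_{s,b,c}$, and rank $m$ to all others.

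For $x=(b_1,c_1,\dots,b_m,c_m)\in\{1,\dots,q\}^{2m}$, put
$$J_{2s-1}=\{(s,b,c)\mid b\ne b_s\},\qquad J_{2s}=\{(s,b_s,c)\mid c\ne c_s\},\qquad J_{2m+1}=\{*\}.$$
Let $\alpha_x$ be the disjunction of the formulas $\sigma$ over the slots in all $J_i$. Let $\beta_x$ be the same disjunction restricted to even $i$. The template for $x$ outputs $\Delta$ and $(\beta_x|\alpha_x)$.

Use the chain $Z_i=J_1\cup\dots\cup J_{i-1}$ for $1\le i\le2m+2$. The set $Z_i$ depends only on the entries of $x$ before the $i$-th. It never contains $(s,b_s,c_s)$, so $\Delta$ is consistent along the chain.

Draw $x$ uniformly. We claim that under $Z_i$, with probability at least $1-1/q$, the answer is Yes for even $i$ and No for odd $i$. For $i=2m+2$, the formula $\alpha_x$ is unsatisfiable. For $i=2m+1$, it is equivalent to the satisfiable formula $\sigma_*$, which excludes $\beta_x$. So the claim holds in these two cases.

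Let $i\in\{2s-1,2s\}$. Fix the first $i-1$ entries of $x$ and the filling. This fixes the ranking, and $\alpha_x$ implies $\ell\ge s$. Choose a minimal world $I$ of $\ell\ge s$. By admissibility, $I$ satisfies some $\sigma_{s,b,c}$, and this slot lies outside $Z_i$. With probability $1-1/q$ over the $i$-th entry of $x$, the slot lies in $J_i$. In that event, $I$ is a minimal world of $\alpha_x$.

- If $i$ is odd, then $I$ violates $\beta_x$, so the answer is No.
- If $i$ is even, every minimal world of $\alpha_x$ is minimal for $\ell\ge s$, and so has level $s$. The slots in $J_{2s-1}$ are unsatisfiable, so such a world satisfies $\beta_x$. The answer is Yes.

This proves the claim. Hence some $x$ has variation at least $(2m+1)(1-2/q)>2m$. Lemma 6.2 with small $\eta$ gives $k\ge2m+1$. For $a$ adaptive calls, we get $2^a-1\ge2m+1$. □

Table 1 collects the results for adaptive calls.

Table 1: Calls needed by the best ranking semantics with $m$ defaults (lower bounds assume NP ⊄ coNP/poly)

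| setting | lower bound | upper bound |
| --- | --- | --- |
| classical | $\lceil\log_2(2m+2)\rceil$ | $\lceil\log_2(2m+2)\rceil$ |
| probabilistic, width 1 | – | 1 |
| probabilistic, width at least 2 | $\lfloor\log_2m\rfloor-3$ | $\lfloor\log_2m\rfloor+2$ |

## 7 SUMMARY AND OUTLOOK

Unless NP ⊆ coNP/poly, the oracle cost of System Z is a cost of selecting a ranking at all. No classical ranking semantics saves a call. No probabilistic one saves more than five adaptive calls once the disjunction of the *Or* postulate may occur in a query. Without that disjunction, all nine postulates can be met within coNP.

Three questions remain. The first is the exact constant in the probabilistic case. The second is whether 1-conjunctive programs with atomic disjuncts require polynomially many parallel calls, where we proved only a logarithmic bound. The third is whether a natural requirement of inheritance to exceptional subclasses forces more than logarithmically many adaptive calls. This would give $lex$-entailment a justification like the one given here for System Z.

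## References

[1] R. Beigel. Bounded queries to SAT and the Boolean hierarchy. *Theor. Comput. Sci.* 84, 1991.

[2] V. Biazzo, A. Gilio, T. Lukasiewicz, and G. Sanfilippo. Probabilistic logic under coherence: Complexity and algorithms. *Ann. Math. Artif. Intell.* 45, 2005.

[3] G. Coletti and R. Scozzafava. *Probabilistic Logic in a Coherent Setting*. Kluwer, 2002.

[4] T. Eiter and T. Lukasiewicz. Default reasoning from conditional knowledge bases: Complexity and tractable cases. *Artif. Intell.* 124, 2000.

[5] R. Fagin, J. Y. Halpern, and N. Megiddo. A logic for reasoning about probabilities. *Inf. Comput.* 87, 1990.

[6] L. A. Hemaspaandra, A. V. Naik, M. Ogihara, and A. L. Selman. Computing solutions uniquely collapses the polynomial hierarchy. *SIAM J. Comput.* 25, 1996.

[7] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proc. FOCS*, 1995.

[8] J. Kadin. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. *SIAM J. Comput.* 17, 1988.

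[9] G. A. Koshevoy. Choice functions and abstract convex geometries. *Math. Soc. Sci.* 38, 1999.

[10] S. Kraus, D. Lehmann, and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artif. Intell.* 44, 1990.

[11] D. Lehmann. Another perspective on default reasoning. *Ann. Math. Artif. Intell.* 15, 1995.

[12] D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artif. Intell.* 55, 1992.

[13] T. Lukasiewicz. Probabilistic default reasoning with conditional constraints. arXiv:cs/0003023, 2000.

[14] T. Lukasiewicz. Probabilistic logic programming under inheritance with overriding. In *Proc. UAI*, 2001. arXiv:1301.2290.

[15] T. Lukasiewicz. Nonmonotonic probabilistic logics between model-theoretic probabilistic logic and probabilistic logic under coherence. arXiv:cs/0207075, 2002.

[16] T. Lukasiewicz. Weak nonmonotonic probabilistic logics. *Artif. Intell.* 168, 2005.

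[17] T. Lukasiewicz. Nonmonotonic probabilistic logics under variable-strength inheritance with overriding: Complexity, algorithms, and implementation. *Int. J. Approx. Reason.* 44, 2007.

[18] J. Pearl. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In *Proc. TARK*, 1990.

[19] C. K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theor. Comput. Sci.* 26, 1983.
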